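\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Prices Alone Generically Identify Demand, Costs and Conduct\\ in Bertrand--Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse equilibrium methods estimate the primitives of a game from its observed equilibria. Their basic difficulty is that very different primitives can explain the same data. We show that in price competition this ambiguity is exceptional, once the firms' demands are required to satisfy Slutsky symmetry. Suppose that each of $n\ge2$ products has one observed attribute, which affects its quality and its marginal cost in unknown ways. Unless demand solves one fixed algebraic differential equation, the equilibrium prices on any open set of attributes determine the marginal costs, the ownership or collusion structure, and the demand system up to market size. No quantities, revenues, margins, excluded instruments or functional forms are used. Generically, markups and elasticities are rational functions of finitely many derivatives of the price map, and can be estimated from $N$ noisy observations at rate $N^{-1/2+\eta}$ for every $\eta>0$. For single-product firms with known costs we replace genericity by an explicit condition. It holds for logit, nested logit and probit demand, whereas identification fails when tastes are independent and logistic.
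\end{abstract}

\section{Introduction}

The outcome of a strategic interaction is usually easier to observe than the payoffs that produced it. Price competition is a clear case. Prices are public, while sales, costs and agreements between firms are private. Yet it is the private quantities that are needed to evaluate a merger, a tax or a price cap. How much of a market can be reconstructed from its prices?

Bertsimas, Gupta and Paschalidis \cite{BGP} introduced inverse variational inequalities to answer questions of this kind, and their first application is to estimate demand from Bertrand--Nash prices. They obtain tractable estimators, but their finding about recovery is negative. Many marginal revenue functions fit their data exactly, and more data do not remove the ambiguity. They ask whether this ``Rashomon effect'' can be resolved, and go on to evaluate their estimators by predictive power. Later work on inverse problems has likewise assumed identifiability \cite{ASS} or concentrated on prediction \cite{MSHK,FPP}. Prediction, however, does not suffice for the design problems that motivate \cite{BGP}.

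The obstacle looks fundamental. Multiplying a firm's demand by a positive function of its rivals' prices changes none of its best responses. Prices therefore appear to say nothing about cross-price elasticities, which are what determine the effect of a merger. If costs are unknown, prices do not appear to reveal own-price elasticities either.

This reasoning treats the firms one at a time, and overlooks that they sell to the same consumers. When those consumers have quasilinear utility, the demand system is the gradient of a single function. We show that this restriction, together with one observed attribute per product, generically removes all of the ambiguity except for the size of the market. It does so even when the costs, the effects of the attributes, and the extent to which firms internalize each other's profits are all unknown.

The econometric literature has worked with richer data. In the tradition of \cite{BLP}, demand is estimated from market shares, and costs are then inferred from first-order conditions. Berry and Haile \cite{BH} prove that shares, prices and excluded instruments identify demand and costs nonparametrically and, extending \cite{Bresnahan}, can discriminate between models of conduct. Recent work dispenses with the outside good's share \cite{BHZ} or works with revenues \cite{CKS,Koh}, but retains information about sales. Thomadsen \cite{Thomadsen} estimates demand and costs without quantity data in a parametric model. Anderson and de Palma \cite{AdP} recover demand from the distributions of prices and costs under monopolistic competition. Jaffe and Weyl \cite{JW} and Miller, Remer and Sheu \cite{MRS} use cost pass-through, together with other information such as margins, diversion ratios or a functional form, to infer derivatives of demand. The idea of combining pass-through with Slutsky symmetry comes from this last line of work. To our knowledge, no earlier result identifies an oligopoly demand system nonparametrically without data on sales.

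In spirit, the closest results are the generic identification of preferences from the Walrasian equilibrium manifold \cite{CEKP} and of additive hedonic models \cite{EHN}. Our proof uses a method of counting Taylor coefficients that goes back to Hilbert and Ostrowski \cite{Ostrowski}. The passage from uniqueness to rational formulas is familiar from the identifiability theory of ordinary differential equations \cite{LG,HOPY}.

Our contributions are as follows:
\begin{enumerate}
\item We prove that prices identify demand, marginal costs and conduct jointly, unless demand satisfies one algebraic differential equation that depends only on the number of products (Theorem~\ref{thm:main}). Almost every polynomial perturbation of any demand system avoids this equation, as does almost every mixed logit with sufficiently many types (Theorem~\ref{thm:generic}).
\item For single-product firms with known costs and qualities, we give an explicit condition under which a random utility model is identified. Only one family of distributions of taste differences is excluded, and the exclusion is necessary (Theorem~\ref{thm:rum}).
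\item We show that the identified quantities are generically rational functions of derivatives of the price map (Theorem~\ref{thm:formula}). This yields an estimator with a nearly parametric rate that needs only least squares regression.
\item For single-product firms with unknown costs, we show that the inverse problem is locally Lipschitz stable, with no loss of derivatives (Theorem~\ref{thm:stable}).
\end{enumerate}

Section~\ref{sec:background} describes the model. Section~\ref{sec:inverse} poses the inverse problem and states the identification results. Section~\ref{sec:ext} treats counterfactuals and unobserved shocks, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

Throughout, ``smooth'' means $C^\infty$. Subscripts on the functions $V,W,U$ denote partial derivatives, so that $V_{jk}=\partial_j\partial_kV$ and $V_\alpha=\partial^\alpha V$ for a multi-index $\alpha$. Other subscripts denote components. We write $\one$ for the vector of ones and $e_j$ for the $j$-th unit vector.

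\section{Bertrand--Nash Equilibrium: Background}\label{sec:background}

\subsection{Definitions and Examples}

There are $n\ge2$ products. Product $j$ has a price $p_j$ and a scalar attribute $w_j$. The attribute determines the product's quality $\chi_j(w_j)$, measured in money, and its constant marginal cost $\gamma_j(w_j)$. Demand $D(x)\in\R^n$ depends on the net prices $x=p-\chi(w)$. The seller of product $j$ chooses $p_j$ to maximize
\[
\sum_{k=1}^n\kappa_{jk}\,\bigl(p_k-\gamma_k(w_k)\bigr)\,D_k\bigl(p-\chi(w)\bigr).
\]
We call $\kappa$ the \emph{conduct} matrix.

\begin{assumption}\label{a:sym}
$D=-\nabla V$ for a smooth function $V$, and the functions $\chi_j,\gamma_j$ are smooth.
\end{assumption}
\begin{assumption}\label{a:kappa}
$\kappa_{jj}=1$ and $0\le\kappa_{jk}\le1$ for all $j,k$.
\end{assumption}

Assumption~\ref{a:sym} is Slutsky symmetry, and $V$ is consumer surplus. Three examples illustrate the setting.

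\emph{\textbf{Demand shocks.}} With $\gamma=0$ and $\kappa=I$, firms maximize revenue and $w$ shifts their demands. This is a version of the game in \cite{BGP}.

\emph{\textbf{Cost shocks.}} With $\chi=0$, the attribute is a cost shifter, such as a wage or a shipping distance. Neither the level of cost nor its sensitivity to $w_j$ need be known.

\emph{\textbf{Ownership and collusion.}} Multiproduct firms correspond to block diagonal matrices with blocks of ones, and a monopoly or cartel to $\kappa=\one\one^T$. Intermediate entries describe common ownership or partial collusion.

\subsection{Characterizing Interior Equilibria}

A Nash equilibrium over convex strategy sets solves the variational inequality (VI) whose function has components
\begin{equation}\label{eq:f}
f_j(p,w)=V_j(x)+\sum_k\kappa_{jk}V_{jk}(x)\bigl(p_k-\gamma_k(w_k)\bigr),\qquad x=p-\chi(w).
\end{equation}
At an interior equilibrium $f=0$. Define
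\begin{equation}\label{eq:defs}
B=(\kappa_{jk}V_{jk})_{j,k},\qquad m=-B^{-1}\nabla V,\qquad c(x)=x-m(x),\qquad C=\frac{\partial c}{\partial x}.
\end{equation}
When $B$ is invertible, $f=0$ says that the vector of markups $p-\gamma(w)$ equals $m(x)$. Equivalently,
\begin{equation}\label{eq:eq}
c(x)=\gamma(w)-\chi(w).
\end{equation}

\begin{assumption}\label{a:reg}
At the equilibria under consideration, $B$ is invertible and, for all $j$, we have $D_j>0$, $m_j\ne0$ and $\gamma_j'\ne\chi_j'$.
\end{assumption}

The last condition says that an attribute's effects on quality and on cost do not cancel.

\section{The Inverse Pricing Problem}\label{sec:inverse}

\subsection{Problem Formulation}

We observe a smooth \emph{price map} $P:\cW\to\R^n$ on a connected open set $\cW\subseteq\R^n$, which may be arbitrarily small. A \emph{model} $(V,\chi,\gamma,\kappa)$ \emph{generates} $P$ if $f(P(w),w)=0$ for all $w\in\cW$ and Assumptions~\ref{a:sym}--\ref{a:reg} hold. Write $x(w)=P(w)-\chi(w)$. Differentiating \eqref{eq:eq} shows that $C$ and $\partial x/\partial w$ are invertible. Hence the set of observed net prices $\cX=x(\cW)$ is open and connected.

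The models that generate $P$ form the population analogue of the ambiguity set of \cite{BGP}. Two transformations never change $P$. We may multiply demand by a positive constant, and we may add a constant to $\chi$ while translating $V$ to compensate. We ask whether the ambiguity set contains anything else.

\subsection{Generic Identification}

If $\Pi$ is a polynomial in variables indexed by multi-indices, let $\Pi[V]$ denote the function obtained by substituting the derivatives $V_\alpha$. Our main result is the following.

\begin{theorem}\label{thm:main}
For each $n\ge2$ there is a nonzero polynomial $\Pi$ with integer coefficients in the derivatives $V_\alpha$, $1\le|\alpha|\le20n$, with the following property. Suppose that $(V,\chi,\gamma,\kappa)$ generates $P$ and that $\Pi[V]\ne0$ on a dense subset of $\cX$. If $(W,\tilde\chi,\tilde\gamma,\tilde\kappa)$ is any model that generates $P$, then there are $\lambda>0$ and $b\in\R^n$ such that
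\[
\tilde\kappa=\kappa,\qquad\tilde\gamma(w)=\gamma(w),\qquad\tilde\chi(w)=\chi(w)+b,\qquad\nabla W(x-b)=\lambda\nabla V(x)
\]
for all $w\in\cW$ and $x\in\cX$.
\end{theorem}

Call $V$ \emph{nondegenerate} if $\Pi[V]\ne0$ on a dense subset of its domain. This is a condition on the true demand alone. It does not involve costs, qualities or conduct, and it is not imposed on the competing model. It holds whenever $V$ satisfies no algebraic differential equation on any open set. It also holds almost everywhere in suitable finite dimensional families.

\begin{theorem}\label{thm:generic}
\begin{enumerate}[label=\roman*)]
\item For every smooth $V$, the function $V+q$ is nondegenerate for Lebesgue almost every polynomial $q$ of degree at most $20n$.
\item If $T\ge\binom{21n}{n}$, the mixed logit surplus
\[
V(x)=\sum_{t=1}^T\frac{\pi_t}{a_t}\log\Bigl(1+\sum_je^{\delta_{tj}-a_tx_j}\Bigr)
\]
is nondegenerate for almost all $\pi_t>0$, $a_t>0$ and $\delta_t\in\R^n$.
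\end{enumerate}
\end{theorem}

The idea behind Theorem~\ref{thm:main} is as follows. Two models with the same prices give $n$ differential equations in the two functions $V$ and $W$, together with some unknown functions of one variable. Suppose that two of these equations were independent at highest order. Then $V$ would have only $O(\ell^{n-1})$ algebraically independent derivatives up to order $\ell$, whereas a generic function has on the order of $\ell^n$. So all the highest order terms are proportional. This proportionality is itself a system of equations, to which the same principle applies. A few rounds of the argument force the two models to coincide.

\begin{remark}[The role of symmetry]
Without Slutsky symmetry nothing of the kind is true. Take $\kappa=I$ and any costs $\tilde\gamma_j<P_j$. On a small box in $\cX$, solve $\partial_j\log\tilde D_j=-1/(P_j-\tilde\gamma_j)$, regarding the right side as a function of $x$. The resulting demands satisfy the first-order conditions, and each can still be multiplied by any positive function of the rivals' net prices. The same construction shows that the theorem fails for $n=1$, where symmetry is vacuous.
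\end{remark}

\begin{remark}[The role of genericity]
Some demands must be excluded. If demand is linear and $\kappa=I$, then raising the intercept of $D_j$ by $\epsilon V_{jj}$ and lowering $\gamma_j$ by $\epsilon$ leaves $P$ unchanged. Our proof does not exhibit $\Pi$, so it does not decide whether a given small parametric family, such as plain logit, is identified when costs are unknown.
\end{remark}

\begin{remark}[Multiple equilibria and price caps]
We use one smooth branch of equilibria, and only its first-order conditions. Equilibria need not be unique and $f$ need not be monotone. Price caps may bind in some markets, provided they are slack on an open set of attributes.
\end{remark}

\subsection{Application: Random Utility Demand with Known Costs}

Suppose now that $\kappa=I$ and that $\chi$ and $\gamma$ are known. This covers revenue maximization with demand shocks that are observed in units of money. The markups are then known functions of $x$, and equilibrium reads $V_j+m_jV_{jj}=0$. A second surplus function $W$ with positive demands generates the same prices exactly when
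\begin{equation}\label{eq:h}
h_j=W_j/V_j\quad\text{satisfies}\quad\partial_jh_j=0\text{ on }\cX,\qquad j=1,\dots,n.
\end{equation}
Thus own-price elasticities are known, and the question is whether relative market shares and cross-price elasticities are too.

Let the true demand come from a random utility model with integrable valuations $v_0,\dots,v_n$:
\begin{equation}\label{eq:rum}
V(x)=\E\max\{v_0,\,v_1-x_1,\dots,v_n-x_n\}.
\end{equation}
Call a pair of products $\{i,j\}$ \emph{exceptional} if $v_i-v_j$ has the law of $\mu+\sigma(L-L')$ for some $\mu\in\R$ and $\sigma>0$, where $L,L'$ are independent standard logistic variables.

\begin{theorem}\label{thm:rum}
\begin{enumerate}[label=\roman*)]
\item Suppose that \eqref{eq:rum} is real analytic on $\R^n$ and that $v_i-v_j$ has a smooth positive density for $1\le i<j\le n$. If the pairs that are not exceptional form a connected graph on $\{1,\dots,n\}$, then every smooth $W$ satisfying \eqref{eq:h} has $\nabla W=\lambda\nabla V$ on $\cX$ for a constant $\lambda$.
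\item If $v_0,\dots,v_n$ are independent standard logistic variables, then for every $\epsilon>0$ the demands
\[
\tilde D_j(x)=\Bigl(1+\epsilon\sum_{1\le l\le n,\ l\ne j}e^{-x_l}\Bigr)D_j(x)
\]
satisfy Assumption~\ref{a:sym} and generate the same prices as $D$.
\end{enumerate}
\end{theorem}

In part i) the competitor $W$ need not be analytic or come from a random utility model. The proof shows that for an exceptional pair, $\E(s+v_i-v_j)_+$ is asymptotic to a multiple of $|s|e^{s/\sigma}$ as $s\to-\infty$. For logit and nested logit the decay is purely exponential. The same is true for mixed logit with a common price coefficient and Gaussian or bounded random tastes. For probit with nonsingular covariance the decay is Gaussian. Hence all of these models are identified, at every value of their parameters.

\section{Extensions}\label{sec:ext}

\subsection{Counterfactuals and Design}

Under the hypotheses of Theorem~\ref{thm:main}, replace $\kappa$ by any other conduct matrix, add any per-unit taxes to the costs, and impose any convex constraints on prices. All models that generate $P$ give the same new function \eqref{eq:f}, up to a positive constant, on
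\[
\{(p,w):w\in\cW,\ p-\chi(w)\in\cX\}.
\]
They therefore agree on which points of this region solve the new VI. They also agree, up to market size, on the resulting changes in profits and consumer surplus. In particular, prices observed before a merger determine the equilibrium conditions after it, throughout the observed range of net prices.

\subsection{Unobserved Shocks}

The attributes need not be observed exactly. Let $w=z+\omega$, where $z$ is observed, $\omega$ is not, both are integrable, and $\E[\omega\mid z]=0$. The shock $\omega_j$ may move both quality and cost, so prices are endogenous. Suppose that $p=P(w)$ has a positive density on a connected open set, and consider models whose price maps are diffeomorphisms onto this set. Following \cite{NP,BH}, assume \emph{completeness}: if $g(p)$ is integrable and $\E[g(p)\mid z]=0$, then $g(p)=0$ almost surely.

\begin{corollary}
In this setting, if $V$ is nondegenerate, the joint law of $(z,p)$ identifies the model in the sense of Theorem~\ref{thm:main}.
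\end{corollary}
\begin{proof}
Every model consistent with the law of $(z,p)$ satisfies $\E[P^{-1}(p)\mid z]=z$. By completeness and continuity, all such models have the same $P^{-1}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Estimation Guarantees}\label{sec:est}

Uniqueness does not by itself say that the primitives can be estimated. We first show that they are given by formulas. A \emph{specification} is a class of models obtained by either fixing $\kappa$ or leaving it free, and by imposing $\chi=0$, or $\gamma=0$, or neither. The \emph{targets} at a point $w$ are
\[
\kappa_{jk},\qquad m_j,\qquad\chi_j',\qquad V_j/V_1,\qquad V_{jk}/V_1,
\]
evaluated at $w$ and $x(w)$. Together with prices, they determine marginal costs, relative market shares, elasticities and diversion ratios.

\begin{theorem}\label{thm:formula}
For each specification there are polynomials $\Delta$ and $A_y$, one for each target $y$, in finitely many derivatives of $P$, such that
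\begin{equation}\label{eq:formula}
\Delta[P](w)\;y=A_y[P](w)
\end{equation}
for every model in the specification and every $w\in\cW$. Moreover, $\Delta[P](w)$ is a nonzero rational function of the Taylor coefficients of the primitives and the other parameters that the specification leaves free. In particular, it is nonzero for almost all of their values.
\end{theorem}

Notice that $\Delta[P](w)\ne0$ is a condition on observables. Now suppose that we have $N$ i.i.d.\ observations $(w^t,P(w^t)+\varepsilon^t)$, where the noise has conditional mean zero and bounded conditional variance. Suppose also that the density of $w^t$ is bounded above and away from zero near a point $w^0$.

\begin{corollary}
For every $\eta>0$ there is an estimator of the targets at $w^0$ whose error is $O_{\mathbb P}(N^{-1/2+\eta})$ for every model in the specification with $\Delta[P](w^0)\ne0$.
\end{corollary}
\begin{proof}
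Let $k$ be the highest order of derivative in \eqref{eq:formula}, and let $s>k$. By \cite{Stone}, local polynomial regression of degree $s-1$ with bandwidth $N^{-1/(2s+n)}$ estimates all derivatives of $P$ at $w^0$ of order at most $k$ with error $O_{\mathbb P}(N^{-(s-k)/(2s+n)})$. Substitute these estimates into $A_y/\Delta$, which is Lipschitz near the true values, and take $s$ large.
\end{proof}

This guarantee is asymptotic, and $k$ and the constants may be large. One might worry that the information resides only in high derivatives of $P$. The next theorem shows otherwise for the specification $\kappa=I$, $\chi=0$. Here $x=p$, and the inverse price map is $w_j(x)=\gamma_j^{-1}(c_j(x))$. We write $H^s$ for the Sobolev spaces on $\cX$.

\begin{theorem}\label{thm:stable}
Let $\cX$ be a bounded connected Lipschitz domain, and let $(V,0,\gamma,I)$ be a model whose equilibrium prices cover a neighborhood of $\overline\cX$. Suppose that $\Delta[P](w(x))\ne0$ for a dense set of $x\in\cX$, and that at every point of $\overline\cX$ each row of $C$ has a nonzero off-diagonal entry. Then there are $\epsilon,K>0$ with the following property. If $(W,0,\tilde\gamma,I)$ is a model whose equilibrium prices cover a neighborhood of $\overline\cX$, with markups $\tilde m$ and inverse price map $\tilde w$, and if $\|W-V\|_{C^3(\overline\cX)}\le\epsilon$, then
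\[
\min_\lambda\|\nabla W-\lambda\nabla V\|_{H^2}+\|\tilde m-m\|_{H^1}\le K\,\|\tilde w-w\|_{H^1}.
\]
\end{theorem}

The condition on $C$ says that each firm reacts to some rival. The conclusion says that, locally, the unobserved markups are determined as accurately as the inverse price map, in the same norm.

\section{Conclusion}\label{sec:conclusion}

When firms sell to a common population of quasilinear consumers, their equilibrium prices generically reveal demand, costs and conduct. Hence the inverse VI approach to price competition can in principle support design as well as prediction, provided the fitted VI is derived from a single surplus function. Our analysis assumes constant marginal costs and at most one unobserved shock per product. Relaxing these assumptions, describing the exceptional demands explicitly when costs are unknown, and assessing performance in finite samples remain open.

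\begin{thebibliography}{99}\small
\bibitem{Agmon} Agmon, S.: Lectures on Elliptic Boundary Value Problems. Van Nostrand (1965)
\bibitem{AdP} Anderson, S.P., de Palma, A.: Economic distributions, primitive distributions, and demand recovery in monopolistic competition. CEPR Discussion Paper 15731 (2021)
\bibitem{ASS} Aswani, A., Shen, Z.-J.M., Siddiq, A.: Inverse optimization with noisy data. Oper. Res. 66, 870--892 (2018)
\bibitem{BH} Berry, S., Haile, P.: Identification in differentiated products markets using market level data. Econometrica 82, 1749--1797 (2014)
\bibitem{BLP} Berry, S., Levinsohn, J., Pakes, A.: Automobile prices in market equilibrium. Econometrica 63, 841--890 (1995)
\bibitem{BGP} Bertsimas, D., Gupta, V., Paschalidis, I.Ch.: Data-driven estimation in equilibrium using inverse optimization. Math. Program. 153, 595--633 (2015)
\bibitem{Bresnahan} Bresnahan, T.: The oligopoly solution concept is identified. Econ. Lett. 10, 87--92 (1982)
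\bibitem{BHZ} Bugni, F.A., Horowitz, J.L., Zhang, L.: Demand estimation without outside good shares. arXiv:2602.19154 (2026)
\bibitem{CEKP} Chiappori, P.-A., Ekeland, I., K\"ubler, F., Polemarchakis, H.: Testable implications of general equilibrium theory: a differentiable approach. J. Math. Econ. 40, 105--119 (2004)
\bibitem{CKS} Chow, C.P., Kasahara, H., Sugita, Y.: Identification and estimation of production function and consumer demand function under monopolistic competition from revenue data. arXiv:2603.01492 (2026)
\bibitem{EHN} Ekeland, I., Heckman, J., Nesheim, L.: Identification and estimation of hedonic models. J. Polit. Econ. 112, S60--S109 (2004)
\bibitem{FPP} Feik, A., Pinson, P., Paccagnan, D.: Suboptimality loss for inverse learning from imperfect equilibria. arXiv:2609.23200 (2026)
\bibitem{HOPY} Hong, H., Ovchinnikov, A., Pogudin, G., Yap, C.: Global identifiability of differential models. Comm. Pure Appl. Math. 73, 1831--1879 (2020)
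\bibitem{JW} Jaffe, S., Weyl, E.G.: The first-order approach to merger analysis. Am. Econ. J. Microecon. 5(4), 188--218 (2013)
\bibitem{Koh} Koh, P.S.: Merger analysis with latent price. FTC Bureau of Economics Working Paper 350 (2025)
\bibitem{LG} Ljung, L., Glad, T.: On global identifiability for arbitrary model parametrizations. Automatica 30, 265--276 (1994)
\bibitem{MRS} Miller, N.H., Remer, M., Sheu, G.: Using cost pass-through to calibrate demand. EAG Discussion Paper 12-9, U.S. Department of Justice (2012)
\bibitem{MSHK} Mohajerin Esfahani, P., Shafieezadeh-Abadeh, S., Hanasusanto, G.A., Kuhn, D.: Data-driven inverse optimization with imperfect information. Math. Program. 167, 191--234 (2018)
\bibitem{NP} Newey, W., Powell, J.: Instrumental variable estimation of nonparametric models. Econometrica 71, 1565--1578 (2003)
\bibitem{Ostrowski} Ostrowski, A.: \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. Math. Z. 8, 241--298 (1920)
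\bibitem{Smith} Smith, K.T.: Inequalities for formally positive integro-differential forms. Bull. Amer. Math. Soc. 67, 368--370 (1961)
\bibitem{Stone} Stone, C.J.: Optimal rates of convergence for nonparametric estimators. Ann. Statist. 8, 1348--1360 (1980)
\bibitem{Thomadsen} Thomadsen, R.: The effect of ownership structure on prices in geographically differentiated industries. RAND J. Econ. 36, 908--929 (2005)
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove a version of the theorem for formal power series, and then transfer it to smooth functions.

A \emph{formal model} consists of a point $x^0\in\Cx^n$, series $V\in\Cx[[x-x^0]]$ and $\chi_j,\gamma_j\in\Cx[[w_j]]$, and a complex matrix $\kappa$ with unit diagonal that either has rank at least two or equals $\one\one^T$. With the notation \eqref{eq:defs}, we require that $c(x^0)=\gamma(0)-\chi(0)$ and that
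\begin{equation}\label{eq:units}
\det B,\qquad\det C,\qquad V_j,\qquad m_j,\qquad\gamma_j'-\chi_j'
\end{equation}
have nonzero constant terms. Then \eqref{eq:eq} has a unique formal solution $x(w)$ with $x(0)=x^0$, and this solution is an invertible change of variables. The price map is $P=x+\chi$.

Under Assumption~\ref{a:kappa}, a matrix of rank one has $\kappa_{jk}\kappa_{kj}=1$ and so equals $\one\one^T$. Thus the Taylor expansion of a smooth model at any point of $\cW$, taken as the origin, is a formal model. Its price map is the Taylor series of $P$.

\begin{proposition}\label{prop:rigid}
Let $(V,\chi,\gamma,\kappa)$ and $(W,\tilde\chi,\tilde\gamma,\tilde\kappa)$ be formal models with the same price map. Suppose that the numbers $V_\alpha(x^0)$, $1\le|\alpha|\le20n$, are algebraically independent over $\Q$. Then $\tilde\kappa=\kappa$, the difference $\tilde\chi-\chi$ is constant, $\tilde m(\tilde x(w))=m(x(w))$, and $\nabla W(\tilde x(w))=\lambda\nabla V(x(w))$ for some $\lambda\in\Cx$.
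\end{proposition}

We need some notation and two lemmas, all under the hypotheses of the proposition. Take $x$ as the independent variable, and work in the fraction field $\F$ of $\Cx[[x-x^0]]$. A tilde marks a quantity of the second model. Such quantities, and the derivatives $W_\alpha$, are always evaluated at $\tilde x$. By \eqref{eq:eq}, $w_j$ is a series in $c_j-c_j(x^0)$ alone. Since the price maps agree, there are series $\psi_j,\phi_j$ in one variable such that
\begin{equation}\label{eq:link}
\tilde x_j=x_j+\psi_j(c_j),\qquad\tilde c_j=\phi_j(c_j),\qquad\phi_j'\ne0.
\end{equation}
We abbreviate $\phi_j^{(r)}(c_j)$ to $\phi_j^{(r)}$, and likewise for $\psi$. Put $\Phi=\diag(\phi_j')$, $\Psi=\diag(\psi_j')$ and $J=\partial\tilde x/\partial x$. Then
\begin{equation}\label{eq:J}
J=I+\Psi C,\qquad\tilde CJ=\Phi C,\qquad\Phi-\tilde C\Psi=\tilde CC^{-1},\qquad\tilde m_j=x_j+\psi_j-\phi_j.
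\end{equation}
In particular $J$ is invertible.

Let $\F_\ell\subset\F$ be the field generated over $\Q$ by the entries of $\kappa$ and $\tilde\kappa$, the $x_j$, the $V_\alpha$ and $W_\alpha$ with $1\le|\alpha|\le\ell$, and the $\phi_j^{(r)}$ and $\psi_j^{(r)}$ with $0\le r\le\ell+1$. The entries of $C$, $\tilde C$ and $J$ lie in $\F_3$. Hence $\partial_i\F_\ell\subset\F_{\ell+1}$ for $\ell\ge2$.

Introduce indeterminates $\xi$ and $\tilde\xi$ related by $\xi=J^T\tilde\xi$. For a form $g=\sum g_\alpha\xi^\alpha=\sum\tilde g_\alpha\tilde\xi^\alpha$ of degree $\ell$ with coefficients in $\F_3$, put
\[
g\langle V\rangle=\sum g_\alpha V_\alpha,\qquad g\langle W\rangle=\sum\tilde g_\alpha W_\alpha.
\]
For $\ell\ge4$ the chain rule gives
\begin{equation}\label{eq:shift}
\partial_i\bigl(g\langle V\rangle\bigr)-(\xi_ig)\langle V\rangle\in\F_\ell,\qquad\partial_i\bigl(g\langle W\rangle\bigr)-(\xi_ig)\langle W\rangle\in\F_\ell.
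\end{equation}
Define vectors of quadratic forms by
\[
Q_j(\xi)=\xi_j\sum_k\kappa_{jk}m_k\xi_k,\qquad S=B^{-1}Q,
\]
and define $\tilde Q(\tilde\xi)$ and $\tilde S(\tilde\xi)$ in the same way for the second model. The only square in $Q_j$ is $m_j\xi_j^2$. So the $Q_j$ are linearly independent, and the same holds for the $S_j$ and for the $\tilde S_j$.

An \emph{expression of order two} is a rational function over $\Q(\kappa,\tilde\kappa)$, whose denominator is nonzero in $\F$, of the quantities in the following table. Its \emph{symbol} is the pair of quadratic forms computed from the table by the chain rule.
\[
\begin{array}{c|c}
\text{quantity}&\text{symbol}\\\hline
x_j,\ V_j&(0,\ 0)\\
V_{jk}&(\xi_j\xi_k,\ 0)\\
\phi_j^{(r)},\quad r\le2&(\phi_j^{(r+1)}S_j,\ 0)\\
\psi_j^{(r)},\quad r\le2&(\psi_j^{(r+1)}S_j,\ 0)\\
W_j&(\sum_iW_{ji}\psi_i'S_i,\ 0)\\
W_{jk}&(\sum_iW_{jki}\psi_i'S_i,\ \tilde\xi_j\tilde\xi_k)
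\end{array}
\]
A variation $\dot B$ of $B$ changes $c=x+B^{-1}\nabla V$ by $B^{-1}\dot Bm$. Therefore $c_j$ has symbol $(S_j,0)$.

An \emph{expression of order three} is a polynomial $E$ in the third derivatives of $V$ whose coefficients are expressions of order two. Its symbol is $\bigl(\sum_{|\alpha|=3}(\partial E/\partial V_\alpha)\xi^\alpha,\,0\bigr)$.

If $E$ has order $e\in\{2,3\}$ and symbol $(a,b)$, then
\begin{equation}\label{eq:symbol}
\partial^\beta E-(\xi^\beta a)\langle V\rangle-(\xi^\beta b)\langle W\rangle\in\F_{|\beta|+e-1}\qquad\text{whenever }|\beta|+e\ge4.
\end{equation}
Indeed, for $|\beta|+e=4$ this follows by differentiating the entries of the table, and it passes to rational functions because products of their first derivatives lie in $\F_3$. Larger $\beta$ follow by induction from \eqref{eq:shift}.

\begin{lemma}\label{lem:count}
Suppose that an expression of order two with symbol $(a,b)$ and an expression of order two or three with symbol $(a',b')$ both vanish in $\F$. Then $ab'=a'b$.
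\end{lemma}
\begin{proof}
Suppose not. Let $\delta$ be the nonzero form $ab'-a'b$, multiplied by $\xi_1$ if necessary so that its degree is five. Take linear combinations of \eqref{eq:symbol} for the two expressions, with coefficients in $\F_3$, to eliminate first $W$ and then $V$. For $\ell\ge5$ and $|\beta|=\ell-5$ this gives
\[
(\xi^\beta\delta)\langle V\rangle\in\F_{\ell-1},\qquad(\xi^\beta\delta)\langle W\rangle\in\F_{\ell-1}.
\]
Let $d_\ell$ be the number of monomials of degree $\ell$ in $n$ variables, with $d_\ell=0$ for $\ell<0$. The forms $\xi^\beta\delta$ are linearly independent. So the derivatives of $V$ and $W$ of order $\ell$ have transcendence degree at most $2(d_\ell-d_{\ell-5})$ over $\F_{\ell-1}$. This bound is trivially true for $\ell<5$ as well.

Put $d=\binom{21n}{n}$, so that $d_{20n}=d/21$. Summing over $\ell$ and counting the other generators,
\[
\operatorname{trdeg}_\Q\F_{20n}\le2n^2+n+2n(20n+2)+10\,d_{20n}\le45n^2+\tfrac{10}{21}\,d.
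\]
Since $d\ge\binom{20n+2}{2}>200n^2$, this is less than $d-1$. But $\F_{20n}$ contains the $d-1$ series $V_\alpha$ with $1\le|\alpha|\le20n$. They are algebraically independent over $\Q$ because their constant terms are. This is a contradiction.
\end{proof}

By \eqref{eq:link}, the $n$ expressions $x+\psi+\tilde B^{-1}\nabla W-\phi$ vanish. By the table and \eqref{eq:J}, their symbols are the components of
\begin{equation}\label{eq:basic}
\bigl((\tilde C\Psi-\Phi)S,\ \tilde S\bigr)=\bigl(-\tilde CC^{-1}S,\ \tilde S\bigr).
\end{equation}

\begin{lemma}\label{lem:rules}
\begin{enumerate}[label=\roman*)]
\item If a vanishing expression has symbol $(a,0)$, then $a=0$.
\item Let $F$ be a rational function over $\Q(\kappa,\tilde\kappa)$ of $x$, $c$ and the $\phi_j^{(r)}(c_j),\psi_j^{(r)}(c_j)$ with $r\le2$. If $F$ vanishes in $\F$, then so do $\partial F/\partial c_j$ and $\partial F/\partial x_j$, computed as if $x$ and $c$ were independent variables.
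\item The third derivatives of $V$ are algebraically independent over the field of values of expressions of order two.
\end{enumerate}
\end{lemma}
\begin{proof}
Part i) follows from Lemma~\ref{lem:count} and \eqref{eq:basic}, since $\tilde S_1\ne0$.

In ii), the symbol of $F$ is $(\sum_j(\partial F/\partial c_j)S_j,0)$. By i) and linear independence, $\partial F/\partial c_j=0$ for all $j$. The total derivative of $F$ in $x_j$, which vanishes, then equals $\partial F/\partial x_j$.

For iii), take a nonzero polynomial relation of least degree. By i), all its partial derivatives are also relations, which contradicts minimality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
\emph{Step 1: proportionality.} By Lemma~\ref{lem:count} and \eqref{eq:basic}, the vectors $\tilde Q$ and $MQ$ are parallel over $\F(\xi)$, where
\[
M=\tilde B\tilde CC^{-1}B^{-1}
\]
is invertible. Let $g$ and $\tilde g$ be the greatest common divisors of the components of $Q$ and of $\tilde Q$ in $\F[\xi]$. By unique factorization,
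\begin{equation}\label{eq:prop}
\tilde Q/\tilde g=\varrho\,MQ/g\qquad\text{for some nonzero }\varrho\in\F.
\end{equation}
In particular, $g$ and $\tilde g$ have the same degree.

If $\kappa=\one\one^T$, then $g=m^T\xi$. Conversely, suppose that $g$ is not constant. Then it has a linear factor. This factor cannot be a coordinate $\xi_i$, because $Q_j$ contains $m_j\xi_j^2$ for $j\ne i$. So it is proportional to $\sum_k\kappa_{jk}m_k\xi_k$ for every $j$, and $\kappa$ has rank one. The same holds for the second model. Thus either $g=\tilde g=1$, which we treat in Steps 2 and 3, or $\kappa=\tilde\kappa=\one\one^T$, which we treat in Step 4.

\emph{Step 2: the qualities agree.} Let $g=\tilde g=1$ and fix $i\ne l$. By \eqref{eq:prop}, $Q_l(J^T\tilde\xi)=\sum_ka_k\tilde Q_k(\tilde\xi)$ for some $a_k\in\F$. Let $J_k=e_k+\psi_k'\nabla c_k$ be the $k$-th row of $J$, and let $Q_l(\cdot,\cdot)$ be the symmetric bilinear form of $Q_l$. The coefficient of $\tilde\xi_k^2$ gives $a_k=Q_l(J_k)/\tilde m_k$. The coefficient of $\tilde\xi_i\tilde\xi_l$ then gives
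\begin{equation}\label{eq:third}
2Q_l(J_i,J_l)=\theta_{il}Q_l(J_i)+\theta_{li}Q_l(J_l),\qquad\theta_{il}=\tilde\kappa_{il}\tilde m_l/\tilde m_i.
\end{equation}
By Lemma~\ref{lem:rules}\,iii), this is a polynomial identity in the third derivatives of $V$. It therefore survives the substitution $V_\alpha\mapsto V_\alpha+\tau\eta^\alpha$ for $|\alpha|=3$, where $\tau$ and $\eta$ are indeterminates. The substitution adds $\tau\psi_k'S_k(\eta)\eta$ to $J_k$. Taking the coefficient of $\tau^2$ and cancelling $Q_l(\eta)$, we obtain
\[
2\psi_i'\psi_l'S_iS_l=\theta_{il}\psi_i'^2S_i^2+\theta_{li}\psi_l'^2S_l^2.
\]
The ratio $S_i/S_l$ is a nonconstant rational function, so $S_i^2$, $S_iS_l$ and $S_l^2$ are linearly independent over $\F$.

Suppose that $\psi_i'\ne0$. Then $\psi_l'=0$ and $\theta_{il}=0$, and the coefficient of $\tau$ in \eqref{eq:third} gives $\psi_i'S_i(\eta)Q_l(\eta,e_l)=0$. This is false, since $Q_l(e_l)=m_l\ne0$. Hence $\Psi=0$, that is, $\tilde\chi-\chi$ is constant.

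\emph{Step 3: costs, conduct and demand agree.} After translating the second model we may assume that $\psi=0$. Then $J=I$, $\tilde\xi=\xi$ and $M=\tilde B\Phi B^{-1}$. Put
\[
\nu_j=\frac{\tilde m_j}{m_j}=\frac{x_j-\phi_j}{x_j-c_j},\qquad\text{so that}\qquad\frac{\partial\nu_j}{\partial c_j}=\frac{\nu_j-\phi_j'}{m_j},\qquad\frac{\partial\nu_j}{\partial x_j}=\frac{1-\nu_j}{m_j}.
\]
The coefficients of the squares in $\tilde Q=\varrho MQ$ show that $\varrho M=\diag(\nu_j)$. The remaining coefficients, and the formula for $M$, give
\begin{align}
\tilde\kappa_{jk}\nu_k&=\nu_j\kappa_{jk},\label{eq:k1}\\
\varrho\,\tilde\kappa_{jk}W_{jk}\phi_k'&=\nu_j\kappa_{jk}V_{jk}.\label{eq:k2}
\end{align}

Call a product \emph{linked} if its row or column of $\kappa$ has a nonzero off-diagonal entry. Suppose that $\kappa_{jk}\ne0$ with $j\ne k$. Then $\tilde\kappa_{jk}\ne0$, and Lemma~\ref{lem:rules}\,ii) applied to \eqref{eq:k1} gives $\partial\nu_j/\partial x_j=\partial\nu_j/\partial c_j=0$, and the same for $k$. Hence $\nu_j=\phi_j'=1$ for every linked product $j$.

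From $\nabla W=-\tilde B\tilde m$ and \eqref{eq:k2},
\[
\varrho W_j=-\nu_j\sum_k\kappa_{jk}V_{jk}m_k\,\frac{\nu_k}{\phi_k'}.
\]
If $j$ is linked, then so is every $k$ that contributes to the sum, and the right side is $V_j$. If $j$ is not linked, then only $k=j$ contributes. In both cases
\begin{equation}\label{eq:Z}
\varrho W_j=Z_jV_j,\qquad Z_j=\nu_j^2/\phi_j'.
\end{equation}
For $j\ne k$ the expression $Z_jV_jW_k-Z_kV_kW_j$ therefore vanishes. Since $\Psi=0$, its symbol is
\[
\Bigl(V_jW_k\frac{\partial Z_j}{\partial c_j}S_j-V_kW_j\frac{\partial Z_k}{\partial c_k}S_k,\ 0\Bigr).
\]
By Lemma~\ref{lem:rules}\,i), $\partial Z_j/\partial c_j=0$. Written out, this says
\[
\frac{2}{x_j-c_j}-\frac{2\phi_j'}{x_j-\phi_j}=\frac{\phi_j''}{\phi_j'}.
\]
Lemma~\ref{lem:rules}\,ii) allows us to differentiate in $x_j$ with $c$ held fixed. Differentiating once gives $\phi_j'=\nu_j^2$, and differentiating twice gives $\phi_j'=\nu_j^3$. So $\nu_j=\phi_j'=1$ for all $j$.

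Thus $\tilde m=m$, and $\tilde\kappa=\kappa$ by \eqref{eq:k1}. With $\lambda=1/\varrho$, equations \eqref{eq:Z} and \eqref{eq:k2} give $W_j=\lambda V_j$ and $W_{jj}=\lambda V_{jj}$. Hence $V_j\partial_j\lambda=0$ for all $j$, and $\lambda$ is constant.

\emph{Step 4: the cartel.} Let $\kappa=\tilde\kappa=\one\one^T$. Now $B$ and $\tilde B$ are the Hessians of $V$ and $W$, and $BS=(m^T\xi)\xi$. Differentiating $\nabla V+Bm=0$ gives
\[
(BC)_{jk}=2V_{jk}+\sum_iV_{jki}m_i.
\]
So $G=BC$ is symmetric, and so is $\tilde G=\tilde B\tilde C$. Equation \eqref{eq:prop} reads $\tilde\xi=\varrho\tilde GG^{-1}\xi$, that is,
\begin{equation}\label{eq:G}
\varrho J^T\tilde G=G.
\end{equation}
Hence $GJ=\varrho J^T\tilde GJ$ is symmetric. As $GJ=G+C^TB\Psi C$, the matrix $B\Psi$ is symmetric. Every entry of $B$ is nonzero, so $\Psi=sI$ for some $s\in\F$.

It follows that $J$ commutes with $C$ and that $BJ=J^TB$. Substituting $\tilde C=\Phi CJ^{-1}$ in \eqref{eq:G} now gives $\varrho\tilde B\Phi=B$. Since $\tilde B$ is symmetric, $\Phi=tI$ and $\tilde B=\lambda B$ for some nonzero $t,\lambda\in\F$.

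Put $y=B\tilde m$. Then $\nabla W=-\lambda y$, so $y_1,y_2\ne0$ and the expression $W_1y_2-W_2y_1$ vanishes. The symbols of $W_j$ and of $y_j=\sum_kV_{jk}(x_k+\psi_k-\phi_k)$ are
\[
\bigl(\lambda s\,(m^T\xi)\,\xi_j,\ 0\bigr)\qquad\text{and}\qquad\bigl((\tilde m^T\xi+(s-t)m^T\xi)\,\xi_j,\ 0\bigr).
\]
The symbol of $W_1y_2-W_2y_1$ is therefore
\[
\bigl(\lambda\,(\xi_1y_2-\xi_2y_1)\,(\tilde m+(2s-t)m)^T\xi,\ 0\bigr).
\]
By Lemma~\ref{lem:rules}\,i), $\tilde m=(t-2s)m$. In components,
\[
x_j+\psi_j-\phi_j=(\phi_j'-2\psi_j')(x_j-c_j).
\]
Using Lemma~\ref{lem:rules}\,ii), differentiate in $x_j$ to get $t-2s=1$. Then $\psi_j-\phi_j+c_j=0$, and differentiating in $c_j$ gives $t-s=1$. So $s=0$ and $\tilde m=m$. Consequently $J=I$ and $\nabla W=\lambda\nabla V$. Together with $\tilde B=\lambda B$, this makes $\lambda$ constant as in Step 3.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
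Up to the irrelevant constant term of $V$, a formal model is described by the countably many \emph{coordinates}
\begin{equation}\label{eq:coords}
x^0_j,\qquad\kappa_{jk}\ (j\ne k),\qquad V_\alpha(x^0)\ (|\alpha|\ge1),\qquad\chi_j^{(r)}(0)\ (r\ge0),\qquad\gamma_j^{(r)}(0)\ (r\ge1).
\end{equation}
Each conduct matrix falls under one of finitely many cases: either it equals $\one\one^T$, or a specified $2\times2$ minor is nonzero. Fix a case for each of two models. Let $R$ be the polynomial ring over $\Q$ in the coordinates of both models, modified as follows. We substitute $\one\one^T$ or invert the specified minor, according to the case, and we invert the constant terms of \eqref{eq:units} for both models. A ring homomorphism $R\to\Cx$ is then the same as a pair of formal models in the given cases.

By implicit differentiation of \eqref{eq:eq}, the Taylor coefficients of both price maps are given by elements of $R$. Let $\mathfrak a$ be the ideal generated by their differences. Let $y\in R$ be the constant term of one of
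\begin{equation}\label{eq:ys}
\tilde\kappa_{jk}-\kappa_{jk},\quad\tilde\chi_j'-\chi_j',\quad\tilde m_j-m_j,\quad W_jV_1-V_jW_1,\quad W_{jk}V_1-V_{jk}W_1.
\end{equation}
We claim that $\Pi_0\,y^e\in\mathfrak a$ for some $e\ge0$ and some nonzero integer polynomial $\Pi_0$ in the $V_\alpha(x^0)$, $1\le|\alpha|\le20n$.

If not, the multiplicative set of all such products is disjoint from $\mathfrak a$. Then it is disjoint from some prime ideal $\mathfrak p\supseteq\mathfrak a$. The quotient $R/\mathfrak p$ is a countable domain of characteristic zero, so it embeds in $\Cx$. We obtain two formal models with the same price map, with algebraically independent $V_\alpha(x^0)$ for $1\le|\alpha|\le20n$, and with $y\ne0$. This contradicts Proposition~\ref{prop:rigid} and proves the claim.

Let $\Pi$ be the product of the polynomials $\Pi_0$ over the finitely many cases and choices of $y$. It depends only on $n$. Now take two smooth models that generate $P$, and expand them at any $w$ with $\Pi[V](x(w))\ne0$. By the claim, all the quantities \eqref{eq:ys} vanish at $w$. Such points are dense in $\cW$ because $x(\cdot)$ is a local diffeomorphism. By continuity, \eqref{eq:ys} vanishes on all of $\cW$.

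Thus $\tilde\kappa=\kappa$ and $\tilde\gamma=P-\tilde m=\gamma$. Since $\cW$ is connected, $\tilde\chi=\chi+b$ for a constant $b$. The function $W(\cdot-b)$ has gradient $\lambda\nabla V$ and Hessian $\lambda\nabla^2V$ on $\cX$, where $\lambda=W_1/V_1>0$. It follows that $\nabla\lambda=0$, so $\lambda$ is constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}
\begin{proof}
i) At a fixed point $x$, the number $\Pi[V+q](x)$ is a nonzero polynomial in the coefficients of $q$. So for almost every $q$ it is nonzero at all rational points of the domain.

ii) Both $x\mapsto\Pi[V](x)$ and $(\pi,a,\delta)\mapsto\Pi[V](0)$ are real analytic on connected sets. It therefore suffices to find one choice of parameters with $\Pi[V](0)\ne0$. Take $a_t=1$ and let $\Lambda(\delta)=\log(1+\sum_je^{\delta_j})$.

We claim that the vectors $(\partial^\alpha\Lambda(\delta))_{1\le|\alpha|\le20n}$, $\delta\in\R^n$, span the whole space. Otherwise $q(\partial)\Lambda=0$ for a nonzero polynomial $q$. On the set where $\sum_je^{\delta_j}<1$,
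\[
\Lambda(\delta)=\sum_{\beta\ne0}(-1)^{|\beta|+1}\frac{(|\beta|-1)!}{\beta!}\,e^{\beta^T\delta}.
\]
Hence $q(\beta)=0$ for every nonzero multi-index $\beta$, which forces $q=0$.

Choose $\delta_1,\dots,\delta_T$ whose vectors span. As $\pi$ ranges over the positive orthant, $(V_\alpha(0))_{1\le|\alpha|\le20n}$ fills an open set, and $\Pi$ does not vanish identically on it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rum}}
\begin{proof}
i) We show that if $h_i\ne h_j$ at some point of $\cX$, then $\{i,j\}$ is exceptional. This suffices. Connectedness of the graph then makes all the $h_j$ equal, and \eqref{eq:h} makes their common value constant.

\emph{A functional equation.} On a small box around the point, $h_i$ and $W-h_iV$ do not depend on $x_i$, and likewise for $j$. Freeze the other coordinates and write $V=F(s,t)$, with $s=-x_i$ and $t=-x_j$. Subtracting $W-h_iV$ from $W-h_jV$ gives functions of one variable such that
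\begin{equation}\label{eq:nomo}
\bigl(g(s)+k(t)\bigr)F(s,t)=a(s)+b(t)
\end{equation}
near the point, where $g+k=h_i-h_j\ne0$. (This is the equation of an alignment chart in classical nomography.)

On a grid $\{s_1,\dots,s_l\}\times\{t_1,\dots,t_l\}$, equation \eqref{eq:nomo} is a linear system in the $4l$ values of $(g,k,a,b)$. It always has the constant solutions $(1,-1,0,0)$ and $(0,0,1,-1)$. For grids near our point it has a third independent solution, so its rank is at most $4l-3$. Its minors are analytic in the grid points. Hence this rank bound holds for all grids in $\R^2$.

\emph{Passage to the limit.} The rank bound is unaffected by subtracting a constant from $F$, and it is preserved under pointwise limits. By dominated convergence, as $\tau\to\infty$,
\[
F(s+\tau,t+\tau)-\tau-\E v_j\ \longrightarrow\ F_\infty(s,t)=t+\vartheta(s-t),\qquad\vartheta(s)=\E(s+v_i-v_j)_+.
\]
So \eqref{eq:nomo} for $F_\infty$ has at least three independent solutions on every finite grid.

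The function $F_\infty$ is smooth and strictly increasing in each variable. On a grid containing $\{0,1\}^2$, the values of $g$ and $a$ at $0$ and $1$ therefore determine $k$ and $b$, and then $g$ and $a$, by smooth formulas. The solution spaces are thus subspaces of $\R^4$ that decrease as the grid is enlarged. They stabilize, and so the solutions on all of $\R^2$ are smooth and form a space of dimension three or four.

Let $\mathcal E$ be the complexified space of pairs $(g,k)$ that occur in these solutions. It has dimension at least two and contains $(1,-1)$. Since $(\partial_s+\partial_t)F_\infty=1$, each solution satisfies
\begin{equation}\label{eq:deriv}
(g'+k')F_\infty=(a'-g)+(b'-k).
\end{equation}
Hence differentiation maps $\mathcal E$ to itself. Put $\mu=\E(v_i-v_j)$. We will use that $\vartheta(s)$ and $\vartheta(s)-s-\mu$ are positive, and that they tend to zero as $s\to-\infty$ and $s\to+\infty$, respectively.

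\emph{Differentiation is not nilpotent on $\mathcal E$.} If it were, some pair in $\mathcal E$ would have $(g',k')=(a_2,-a_2)$ for a constant $a_2$, with $g+k\not\equiv0$. By \eqref{eq:deriv}, $a'-g$ would be constant. Setting $t=0$ in \eqref{eq:nomo} would give
\[
(a_2s+g_0)\,\vartheta(s)=\tfrac12a_2s^2+a_1s+a_0,\qquad(a_2,g_0)\ne(0,0).
\]
If $a_2\ne0$, then $\vartheta(s)\sim s/2$ at $+\infty$. If $a_2=0$, then $\vartheta$ is affine. Both are false.

\emph{The exceptional law.} Consequently $\mathcal E$ contains a nonzero pair $(g_0e^{\lambda s},k_0e^{\lambda t})$ with $\lambda\ne0$. By \eqref{eq:nomo} and \eqref{eq:deriv}, $a'-\lambda a-g$ is constant. Solving for $a$ and setting $t=0$ gives constants $a_0,b_0$ with
\[
e^{\lambda s}\bigl(g_0(\vartheta(s)-s)-a_0\bigr)=b_0-k_0\vartheta(s).
\]
Suppose that $\operatorname{Re}\lambda\le0$. The left side is bounded as $s\to+\infty$, so $k_0=0$ and $g_0\ne0$. Then $\vartheta(s)-s=(a_0+b_0e^{-\lambda s})/g_0$ is bounded as $s\to-\infty$, which is false. So $\operatorname{Re}\lambda>0$.

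Letting $s\to-\infty$ gives $b_0=0$, and letting $s\to+\infty$ gives $a_0=g_0\mu$. Thus $g_0$ and $k_0$ are both nonzero, and the positive function $\vartheta/(\vartheta-s-\mu)$ is a multiple of $e^{\lambda s}$. It equals $1$ at $s=-\mu$. Therefore $\lambda$ is real and
\[
\vartheta(s)=\frac{s+\mu}{1-e^{-\lambda(s+\mu)}}.
\]
On the other hand, for independent standard logistic variables,
\[
\E(s+L-L')_+=\int_\R\mathbb P(L'\le t<s+L)\,dt=\int_0^\infty\frac{e^s\,du}{(1+u)(e^s+u)}=\frac{s}{1-e^{-s}}.
\]
Since $\vartheta$ determines the law of $v_i-v_j$, the pair is exceptional with $\sigma=1/\lambda$.

ii) Use the variables $u_j=e^{-x_j}$, with $u_0=1$, and let $\partial_j$ now denote $\partial/\partial u_j$. Put $\rho=\prod_{l=0}^n(s+u_l)^{-1}$. The maximum in \eqref{eq:rum} is at most $\log s$ with probability $s^{n+1}\rho$. Hence
\[
\partial_jV=-\int_0^\infty s^n\,\partial_j\rho\,ds.
\]
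Direct calculation gives $(u_j-u_k)\partial_j\partial_k\rho=\partial_j\rho-\partial_k\rho$ for $j\ne k$, so $V$ satisfies the same identity. With $h_j=1+\epsilon\sum_{l\ne0,j}u_l$,
\[
\partial_k(h_j\partial_jV)-\partial_j(h_k\partial_kV)=\epsilon\bigl(\partial_jV-\partial_kV-(u_j-u_k)\partial_j\partial_kV\bigr)=0.
\]
So the form $\sum_jh_j\,\partial_jV\,du_j$ on the positive orthant is closed, and equals $dW$ for some $W$. This $W$ has demands $\tilde D$ and satisfies \eqref{eq:h}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}
\begin{proof}
Let $\Bbbk=\Q(\kappa)$ if $\kappa$ is fixed, and $\Bbbk=\Q$ otherwise. The specification leaves some of the coordinates \eqref{eq:coords} free and determines the others. (If $\gamma=0$, then $\chi(0)=-c(x^0)$.) Give the free coordinates complex values that are algebraically independent over $\Bbbk$. This defines a formal model to which Proposition~\ref{prop:rigid} applies. Let $\mathbb L$ be the countable field generated over $\Bbbk$ by the Taylor coefficients of its price map.

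Apply an automorphism of $\Cx$ that fixes $\mathbb L$ to all the coefficients of the model. The result is a formal model with the same price map. By Proposition~\ref{prop:rigid}, it has the same targets. Every element of $\Cx\setminus\mathbb L$ is moved by some such automorphism, so the targets lie in $\mathbb L$.

Taking a common denominator, we obtain polynomials $A_y,\Delta$ over $\Bbbk$ that satisfy \eqref{eq:formula} for this model, with $\Delta[P]\ne0$. Both sides of \eqref{eq:formula} are rational functions over $\Bbbk$ of the free coordinates, and they are defined wherever the quantities \eqref{eq:units} are nonzero. They agree at algebraically independent values, so they agree identically.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

We use the coercive inequality of Aronszajn and Smith \cite{Smith}; see also \cite[Section 11]{Agmon}. Let $\mathcal T$ be a finite family of scalar linear differential operators of order three, with coefficients smooth on the closure of a bounded Lipschitz domain. If at each point of the closure their principal symbols have no common zero in $\Cx^n\setminus\{0\}$, then
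\begin{equation}\label{eq:smith}
\|U\|_{H^3}\le K\bigl(\|\mathcal TU\|_{L^2}+\|U\|_{L^2}\bigr)\qquad\text{for all }U\in H^3.
\end{equation}
The constant $K$ may change from line to line.

\begin{proof}
Write $c_j^W=x_j+W_j/W_{jj}$, and let $\mathcal N(W)$ be the list of coefficients of the two-forms $dc_j^W\wedge dw_j$, $j=1,\dots,n$. Since $c_j=\gamma_j(w_j)$, we have $\mathcal N(V)=0$. For the second model $dc_j^W\wedge d\tilde w_j=0$, and $dc_j^W$ is bounded when $\epsilon$ is small. Hence
\begin{equation}\label{eq:res}
\|\mathcal N(W)\|_{L^2}\le K\|\tilde w-w\|_{H^1}.
\end{equation}

Let $\mathcal T$ be the linearization of $\mathcal N$ at $V$. Up to nonzero factors, its principal symbols are
\[
\xi_j^2\,(\xi_i\,\partial_lc_j-\xi_l\,\partial_ic_j),\qquad1\le i,j,l\le n.
\]
Suppose that $\xi$ is a common zero with $\xi_j\ne0$. Then $\xi$ is a multiple of $\nabla c_j$. By hypothesis $\xi_l\ne0$ for some $l\ne j$, so $\xi$ is also a multiple of $\nabla c_l$. This contradicts $\det C\ne0$. Therefore \eqref{eq:smith} holds.

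We next find the kernel of $\mathcal T$. Let $U\in H^3$ satisfy $\mathcal TU=0$. Since $\mathcal T^*\mathcal T$ is elliptic, $U$ is smooth in $\cX$. Let $\dot c_j$ be the derivative of $c_j^{V+\tau U}$ at $\tau=0$. Then $d\dot c_j\wedge dc_j=0$, so locally $\dot c_j=\zeta_j(c_j)$ for smooth functions $\zeta_j$.

Consider the local models with surplus $V+\tau U$ and costs $\gamma_j+\tau\,\zeta_j\circ\gamma_j$. Differentiating \eqref{eq:eq} shows that their price maps have zero derivative in $\tau$ at $\tau=0$, identically in $w$. By Theorem~\ref{thm:formula}, their targets also have zero derivative wherever $\Delta[P]\ne0$. This gives $U_jV_1=V_jU_1$ and $U_{jk}V_1=V_{jk}U_1$ on a dense set, and hence on $\cX$. As before, $U_1/V_1$ is constant, so $U\in\operatorname{span}\{1,V\}$.

The embedding $H^3\subset L^2$ is compact, so the usual compactness argument removes the last term of \eqref{eq:smith}:
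\begin{equation}\label{eq:coercive}
\|U\|_{H^3}\le K\|\mathcal TU\|_{L^2}\qquad\text{for all }U\in H^3\text{ orthogonal in }L^2\text{ to }1\text{ and }V.
\end{equation}

Finally, for small $\epsilon$ we can write $W=\lambda(V+U)+\mu$, where $U$ is orthogonal to $1$ and $V$ and $|\lambda-1|+\|U\|_{C^3}\le K\epsilon$. Then $\mathcal N(W)=\mathcal N(V+U)$. The operator $\mathcal N$ is a smooth function of $x$ and of derivatives of order at most three, so
\[
\|\mathcal N(V+U)-\mathcal TU\|_{L^2}\le K\epsilon\|U\|_{H^3}.
\]
For small $\epsilon$, this bound together with \eqref{eq:res} and \eqref{eq:coercive} gives $\|U\|_{H^3}\le K\|\tilde w-w\|_{H^1}$. Both $\|\nabla W-\lambda\nabla V\|_{H^2}$ and $\|\tilde m-m\|_{H^1}$ are at most $K\|U\|_{H^3}$, which completes the proof.
\end{proof}

\end{document}
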